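# Backtracking stochastic branch-and-bound for optimization via simulation

Claude

*Autonomous unpublished manuscript*

This article studies how a branch-and-bound algorithm should divide its effort between sharpening the bound of a subregion and partitioning it. We assume a fixed partitioning scheme with bounded branching, a unique optimum, and valid bounds that are monotone under inclusion. Let $H$ be the effort needed to certify the optimum when the best final partition and allocation are known in advance. The proposed Backtracking Stochastic Branch-and-Bound (BSB&B) algorithm uses $O(H\log^2H)$ effort, whatever the number of solutions, the depth of the tree, or the rate at which the bounds converge. It does so by returning to subregions that it has already partitioned. For algorithms that never return, the best worst-case guarantee is $H^2$, up to logarithmic factors.

When bounds are estimated from unbiased replications with a known variance bound, we select the optimum with probability $1-\delta$ using $O(\Gamma\log(1/\delta)+\Gamma\log^3(2\Gamma))$ expected replications, where $\Gamma$ is the value of a minimum cut of the tree. Under normal noise, the first term is optimal up to a constant factor on every instance whose gaps do not exceed the noise level.

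**Keywords:** Stochastic branch-and-bound, optimization via simulation, instance optimality, backtracking

## 1. Introduction

Partitioning methods for Discrete Optimization via Simulation (DOvS) repeatedly face a subregion that they cannot yet rule out. They can simulate further, hoping that its bound is only imprecise, or partition it, hoping that its parts have better bounds. Either choice can be very wasteful.

The Stochastic Branch-and-Bound (SB&B) method of Norkin, Ermoliev, and Ruszczynski (1998) and Norkin, Pflug, and Ruszczynski (1998) partitions its best-looking subregion at every iteration and never works on that subregion as a whole again. The Nested Partitions (NP) method of Shi and Olafsson (2000) backtracks to larger regions but does not retain its partition. Xu and Nelson (2013) combine the two in Empirical SB&B (ESB&B), argue for retaining the partition, and close by asking how effort should be balanced adaptively. The convergence theorems for SB&B and ESB&B are asymptotic and do not say what a good balance would achieve.

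We answer this question when valid bounds are available, the optimum is unique, and the branching factor is bounded. Our benchmark is the cost $H$ of the cheapest proof of optimality that the partitioning scheme and the bounds admit. No branch-and-bound algorithm can spend less. For bounds that are monotone under inclusion we prove the following.

1. An algorithm that retains its partition and also backtracks uses $O(H\log^2H)$ effort on every instance (Theorem 1).
2. If the optimal solution and a level to certify are given, $O(H\log H)$ effort suffices, and this order is best possible (Theorems 2 and 6).
3. Without backtracking, $O(H^2)$ is attainable and $o(H^2/\log^4H)$ is not. This holds even for randomized algorithms that may evaluate arbitrary solutions, as ESB&B does (Theorem 4).
4. With unbiased replications and a known variance bound, a minimum cut of the tree bounds the cost of correct selection. Under normal noise with gaps at most the noise level, the leading term is optimal up to a constant on every instance (Theorem 3). Algorithms that simulate only their current partition can lose a factor proportional to the depth (Theorem 5).

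Finite-time results for noisy tree search mostly tie the bounds to smoothness, so that the bias of a bound is controlled by its depth. Examples are Bubeck *et al.* (2011), Valko *et al.* (2013), and Bartlett *et al.* (2019), and, for certified Lipschitz optimization, Bachoc *et al.* (2021) and Zhao (2026). Dimitrakakis (2009) analyzes SB&B for belief trees. In our setting nothing indicates how much partitioning will tighten a bound. General methods for structured best-arm identification (Degenne *et al.*, 2019) are optimal as $\delta\to0$, but here they would sample every node of the tree. The deterministic antecedent of our benchmark is the optimality theory of best-first search (Dechter and Pearl, 1985), in which each bound has a fixed cost.

Several of our tools are borrowed. Sharing effort equally among geometric budgets comes from the restart strategy of Luby *et al.* (1993). We use tree centroids (Jordan, 1869) and bottom-up tree clustering (Frederickson, 1985). Simulating both a leader and a challenger follows Kalyanakrishnan *et al.* (2012), and separating search from verification follows Karnin (2016).

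Section 2 defines the benchmark and presents BSB&B. Section 3 shows how to find a nearly optimal partition and allocate replications to it. Section 4 proves lower bounds on stylized tree problems, and Section 5 concludes.

## 2. BSB&B

We seek the solution $x^*$ of

$$\mu^*=\max_{x\in X}\mu(x),$$

where $2\le|X|<\infty$ and $x^*$ is assumed unique. A partitioning scheme is a rooted tree whose nodes are subregions. The root is $X$, and every subregion that is not a singleton is partitioned into at least 2 and at most $\omega$ children. We write $u,v,w,z$ for subregions, $D$ for the depth of the tree, and $\mu^*(v)=\max_{x\in v}\mu(x)$. We identify a solution with its singleton.

### 2.1. *Bounds and certificates*

A unit of effort is one step of bounding work on one subregion, such as a batch of replications or an iteration of a solver. We do not charge for bookkeeping.

**Assumption 1.** Spending $n$ units on $v$ yields a bound $\eta_n(v)\ge\mu^*(v)$ that is nonincreasing in $n$. For a singleton it also yields a bound $\xi_n(x)\le\mu(x)$ that is nondecreasing in $n$. We set $\eta_0=+\infty$ and $\xi_0=-\infty$.

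No rate of convergence is assumed. For simultaneous confidence bounds, the assumption holds on the coverage event, and our results apply to each sample path in that event.

A *certificate* consists of a level $t$, a partition $\mathcal P$ of $X$ into subregions with $\{x^*\}\in\mathcal P$, and positive integers $c(u)$, $u\in\mathcal P$, such that

$$\xi_{c(x^*)}(x^*)\ge t,\qquad \eta_{c(u)}(u)<t\quad\text{for all other }u\in\mathcal P. \tag{1}$$

Its cost is $\sum_{u\in\mathcal P}c(u)$. Let $H$ be the least cost of a certificate.

A *branch-and-bound algorithm* is any rule, possibly randomized, that spends units one at a time and stops only when the bounds it has seen contain a certificate. Its effort is therefore at least $H$. If it does not stop, we count its effort as infinite.

The algorithm is *forward* if it maintains a partition, initially $\{X\}$, changes it only by replacing a member with its children, and spends effort only on current members and on singletons. It may keep every bound that it has seen. SB&B and ESB&B both have this forward structure.

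**Assumption 2.** If $w\subseteq v$, then $\eta_n(w)\le\eta_n(v)$ for all $n$.

Noisy bounds satisfy this only approximately, so we use a weaker property. A certificate is *hereditary* if $\eta_{c(u)}(w)<t$ for every $u\in\mathcal P\setminus\{\{x^*\}\}$ and every subregion $w\subseteq u$. Let $H^\circ$ be the least cost of a hereditary certificate. Under Assumption 2, $H^\circ=H$.

### 2.2. *BSB&B*

BSB&B stores the tree of all subregions created so far, which we call the explored tree. Its leaves form the current partition. If $n(v)$ is the effort spent on $v$, the bound of a leaf $R$ is

$$\bar\eta(R)=\min_{v\supseteq R}\eta_{n(v)}(v).$$

The difficulty is that the algorithm may be partitioning deep inside a subregion $u$ that $c(u)$ units would rule out, and it knows neither $u$ nor $c(u)$. We therefore run a search for $u$ at each budget $2^r$, $r=0,1,\ldots$

For each $r$, some explored nodes are *$r$-retired*; initially none is. The *$r$-blocks* are the connected components of the explored tree after the $r$-retired nodes are deleted. A block may have one designated node, its *probe*, and some *marked* nodes. Probes and marks are kept separately for each $r$, and new nodes are unmarked.

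**BSB&B algorithm**

*Step 0. Initialization:* Set $k=1$ and let the explored tree consist of $X$.

*Step 1. Selection:* Let $\hat x$ be a singleton leaf with the greatest lower bound, if there is a singleton leaf. Let the record set $R^k$ maximize $\bar\eta$ among the leaves other than $\{\hat x\}$. If $\bar\eta(R^k)<\xi_{n(\hat x)}(\hat x)$, stop and return $\hat x$.

*Step 2. Bounding:*

- *2.1.* Spend one unit on $R^k$, and one on $\hat x$ if it exists.
- *2.2. Backtracking:* For each $r$ such that $2^r\le k$ and $R^k$ is not $r$-retired, let $A$ be the $r$-block containing $R^k$.
  - If $A$ has no probe, choose one as follows. If $A$ has no marked node, first mark all its nodes. Then take a node whose deletion leaves at most half of the marked nodes of $A$ in each component.
  - Spend one unit on the probe. When it has received $2^r$ units in this role, $r$-retire it.

*Step 3. Partitioning:* If $R^k$ is not a singleton, add its children to the explored tree. Increase $k$ by one and go to Step 1.

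The node required in Step 2.2 is a weighted centroid, which exists in every tree. Blocks gain leaves or split at their own probes; they never merge.

**Theorem 1.** *Suppose that Assumption 1 holds and $H^\circ<\infty$. Then BSB&B returns $x^*$ after $O(H^\circ\log^2(\omega H^\circ))$ units of effort, with an absolute implied constant. In particular, under Assumption 2 its effort is $O(H\log^2(\omega H))$.*

**Proof.** If the algorithm stops, every solution other than $\hat x$ has value below $\mu(\hat x)$, so $\hat x=x^*$. Fix a hereditary certificate $(t,\mathcal P,c)$ of cost $H^\circ$, and suppose that $K$ iterations have been completed. The explored tree has at most $M=1+\omega K$ nodes.

Call an iteration type (a) if it begins with $n(x^*)<c(x^*)$ and either $\hat x=x^*$ or $R^k=\{x^*\}$. Each such iteration spends a unit on $x^*$, so there are at most $c(x^*)$ of them. We claim that every other iteration begins with

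$$\bar\eta(R^k)\ge t\quad\text{and}\quad R^k\ne\{x^*\}. \tag{2}$$

If $n(x^*)\ge c(x^*)$, the lower bound of $x^*$ is at least $t$, while all other solutions have values below $t$. Then $\hat x=x^*$, and (2) holds because the algorithm did not stop. If $n(x^*)<c(x^*)$ and the iteration is not of type (a), then $R^k\neq\{x^*\}$ and the leaf containing $x^*$ is eligible to be the record set. Its bound is at least $\mu^*\ge t$, which again gives (2).

Call a remaining iteration type (b) if $R^k$ strictly contains a member of $\mathcal P$. There are fewer than $|\mathcal P|\le H^\circ$ such subregions, and each is a record set at most once.

All other iterations are of type (c): $R^k\subseteq u$ for some $u\in\mathcal P\setminus\{\{x^*\}\}$. Fix $u$ and let $r=\lceil\log_2c(u)\rceil$, so that $c(u)\le2^r<2c(u)$. Because the certificate is hereditary, every $r$-retired subregion inside $u$ has a bound below $t$. By (2), no node on the path from $u$ to $R^k$ is $r$-retired. Hence $u$ and $R^k$ lie in the same $r$-block. If $k\ge2H^\circ$, the iteration spends a unit on the probe of that block.

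We now count the successive probes of the block containing $u$. Each retirement either retires $u$ or at least halves the number of marked nodes in its block. After at most $1+\log_2M$ retirements, either $u$ is retired or its block has no marked node. In the latter case the next choice of a probe marks $u$. After at most $1+\log_2M$ further retirements $u$ must be retired, since otherwise its block would still contain a marked node.

Each probe receives at most $2^r$ units in its role. Thus at most $4c(u)(1+\log_2M)$ iterations with $k\ge2H^\circ$ are of type (c) for $u$. Adding the three types and the first $2H^\circ$ iterations gives

$$K\le4H^\circ+4H^\circ\bigl(1+\log_2(1+\omega K)\bigr).$$

Therefore $K=O(H^\circ\log(\omega H^\circ))$. An iteration spends at most $3+\log_2K$ units, and the theorem follows. ■

**Remark 1 (bounds that are not monotone).** Replace Step 2.2 by spending one unit on every proper ancestor of $R^k$. For any certificate, $u$ then accounts for at most $c(u)$ iterations of type (c). Under Assumption 1 alone there are at most $2H$ iterations, and the effort is at most $2(D+2)H$. Section 4.3 shows that a factor of order $D$ is then necessary.

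**Remark 2 (a tolerance).** Suppose that bounding any subregion $w$ also returns a solution with a valid lower bound $\xi_n(w)$. Choose $R^k$ among all leaves, and stop when $\bar\eta(R^k)$ exceeds the best lower bound by at most $\epsilon$. The solution with that lower bound is $\epsilon$-optimal, whether or not the optimum is unique.

The effort bound of Theorem 1 then holds with $H^\circ$ replaced by the cost of any $(\mathcal P,c)$ such that every $w\subseteq u\in\mathcal P$ satisfies $\eta_{c(u)}(w)<\mu^*$ or $\eta_{c(u)}(w)\le\xi_{c(u)}(w)+\epsilon$. Before stopping, no such $w$ containing the record set can have received $c(u)$ units, so the counts for types (b) and (c) apply unchanged.

## 3. Estimating the best partition for a simulation allocation

Running BSB&B on $1-\delta$ confidence bounds would multiply its whole overhead by $\log(1/\delta)$. To avoid this, we find a partition whose cost is within a constant factor of the best one, and pay for high confidence only on that partition.

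### 3.1. *Finding a partition at a given level*

Suppose that we have a candidate $\hat x$ and a level $t$. To *test* $z$ with $b$ units means to raise its effort to at least $b$; it passes if $\eta_b(z)<t$. A subregion is *closed* if it is $\{\hat x\}$, has passed a test, or has been partitioned into children that are all closed. Otherwise it is *open*.

The algorithm places tokens on nodes, and $N(v)$ denotes the number of tokens on subregions contained in $v$. Retired nodes and blocks are defined as before, starting afresh.

**Algorithm CUT**

*Step 0.* Let the explored tree consist of $X$.

*Step 1.* If $X$ is closed, stop. Return the family $\mathcal Q$ of maximal subregions that passed a test, and for each $z\in\mathcal Q$ the size $b(z)$ of a test that it passed.

*Step 2.* Descend from $X$ to a leaf, always moving to an open child with the smallest $N$. Place a token on the leaf, and partition the leaf unless it is a singleton.

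*Step 3.* For each $r\ge0$, put $b=2^r$. If an $r$-block $A$ holds $2b$ tokens, repeat the following while $A$ holds at least $b$ tokens:

- Choose an inclusion-minimal $z\in A$ such that the nodes of $A$ contained in $z$ hold at least $b$ tokens.
- Test $z$ and its parent, if it has one, with $b$ units each.
- Declare $z$ to be $r$-retired, and drop from $A$ all nodes contained in $z$.

Then go to Step 1.

**Theorem 2.** *Under Assumption 1, let $\mathcal P$ be a partition containing $\{\hat x\}$. Suppose that each other $u\in\mathcal P$ has an integer $c(u)\ge1$ with $\eta_{c(u)}(w)<t$ for all $w\subseteq u$, and let $C$ be the sum of these integers. Then CUT stops after at most $20C\log_2(5C)$ units. The family $\mathcal Q$ covers $X\setminus\{\hat x\}$, and $\sum_{z\in\mathcal Q}b(z)\le5C$.*

**Proof.** Call the processing of one block in Step 3 a batch. A batch retires at most two nodes. By the minimality of each $z$ and the loop condition, every block that it leaves behind holds fewer than $b$ tokens.

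Every partitioned node holds exactly one token. Also, if $w$ is open and $w'$ is its sibling, then

$$N(w)\ge N(w')-1, \tag{3}$$

because $w$ was available when $w'$ received its last token.

Fix $u\in\mathcal P\setminus\{\{\hat x\}\}$, and put $r=\lceil\log_2c(u)\rceil$ and $b=2^r$. Until a subregion of $u$ is $r$-retired, all explored subregions of $u$ lie in one $r$-block, so $N(u)\le2b$. We show that $u$ is closed after the first batch that $r$-retires a subregion of $u$.

Suppose not. Then a path of open nodes leads from $u$ to a leaf. Every test with $b$ units inside $u$ passes, so no node on this path is $r$-retired or is the parent of an $r$-retired node. Let $v$ be the lowest node on the path that contains an $r$-retired node $z$, and let $w$ be the next node on the path. Then $z$ is strictly contained in a sibling $w'$ of $w$. Consequently

$$N(w')\ge N(z)+1\ge b+1,$$

and (3) gives $N(w)\ge b$. But $w$ contains no $r$-retired node, so all its tokens lie in one block left by the batch. This is a contradiction.

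Thus $N(u)\le2b<4c(u)$ at all times. The nodes strictly above $\mathcal P$ hold at most $|\mathcal P|-1\le C$ tokens, and $\{\hat x\}$ holds none. The algorithm therefore stops with $K\le5C$ tokens.

At budget $b$, a block receives more than $b$ new tokens between its creation and its batch. There are at most $K/b$ batches, each costing at most $4b$ units. At most $\log_2K$ budgets are used, so the effort is at most $4K\log_2K$.

Finally, $\mathcal Q$ covers $X\setminus\{\hat x\}$ because $X$ is closed. Its members are disjoint and satisfy $b(z)\le N(z)$, so $\sum_{z\in\mathcal Q}b(z)\le K$. ■

### 3.2. *Allocating replications*

We now specialize to bounds estimated by simulation.

**Assumption 3.** There is a function $U$ on subregions with $U(\{x\})=\mu(x)$ and $U(w)\le U(v)$ whenever $w\subseteq v$. Replications are independent. Those at $v$ are identically distributed with mean $U(v)$ and variance at most a known $\sigma^2>0$.

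The standard SB&B bound $U(v)=\mathbf E[\max_{x\in v}Y(x)]$, where $\mu(x)=\mathbf E[Y(x)]$, has this form when its variance is bounded. Define the gap $\Delta(v)=\mu^*-U(v)$. Let $h(v)=\max\{1,\sigma^2/\Delta(v)^2\}$ if $\Delta(v)>0$, and $h(v)=\infty$ otherwise. Set

$$\Gamma=\min_{\mathcal Q}\sum_{v\in\mathcal Q}h(v),$$

where $\mathcal Q$ ranges over partitions of $X\setminus\{x^*\}$ into subregions. This is the value of a minimum node cut between the root and the suboptimal solutions.

We use median-of-means estimates (Nemirovski and Yudin, 1983). Let $m_n(v)$ be the median of $\ell$ independent averages of $n$ replications each, so that one unit of effort is $\ell$ replications. The inequalities of Chebyshev and Hoeffding give

$$\Pr\{|m_n(v)-U(v)|>2\sigma/\sqrt n\}\le e^{-\ell/8}. \tag{4}$$

Call an estimate *accurate* if the event in (4) does not occur. The bounds are

$$\eta_n(v)=\min_{i\le n}\{m_i(v)+3\sigma/\sqrt i\},\qquad \xi_n(x)=\max_{i\le n}\{m_i(x)-3\sigma/\sqrt i\}.$$

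**Algorithm SELECT**

For $B=2,4,8,\ldots$, perform the following round, using fresh replications in each step. Steps 1 and 2 use $\ell=\lceil32\ln B\rceil$.

*Step 1. Search:* Run BSB&B to obtain $\hat x$. Abandon the round if it needs more than $B$ units.

*Step 2. Partition:* Spend $B$ units on $\hat x$ and put $t=\xi_B(\hat x)$. Run CUT, abandoning the round if it needs more than $B$ units. Put $W=\sum_{z\in\mathcal Q}b(z)$, so that $W\le B$.

*Step 3. Verification:* Use $\ell=\lceil8\ln(B^4/\delta)\rceil$. Stop and return $\hat x$ if

$$m_{64W}(\hat x)-\frac{\sigma}{4\sqrt W}>m_{64b(z)}(z)+\frac{\sigma}{4\sqrt{b(z)}}\qquad\text{for all }z\in\mathcal Q. \tag{5}$$

A *normal instance* is one that satisfies Assumption 3, has a unique optimum, and has normal replications with variance $\sigma^2$. An algorithm is *$\delta$-correct* if, on every normal instance, it stops almost surely and returns $x^*$ with probability at least $1-\delta$. Write $T$ for its total number of replications, and let $\Lambda=\ln(1/(2.4\delta))$.

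**Theorem 3.** *Let $0<\delta\le1/4$.*

*(a) Under Assumption 3, SELECT returns $x^*$ with probability at least $1-\delta$, and*

$$\mathbf E[T]=O\bigl(\Gamma\log(1/\delta)+\Gamma\log^3(\omega\Gamma)\bigr)$$

*with an absolute implied constant.*

*(b) On every normal instance with $\Delta(v)\le\sigma$ for all $v$, every $\delta$-correct algorithm has $\mathbf E[T]\ge2\Gamma\Lambda$.*

**Proof.** (a) If $\hat x\ne x^*$ in Step 3, some $z\in\mathcal Q$ contains $x^*$, and $U(z)>\mu(\hat x)$. Then (5) requires one of two specified estimates to be inaccurate. The probability of a wrong selection is therefore at most $\sum_B2\delta B^{-4}<\delta$.

Call a round good if all its estimates are accurate. BSB&B and CUT each touch at most $B$ subregions, at efforts of at most $B$. The replications of a newly touched subregion are independent of the past. Counting also the estimates for $\hat x$ and for Step 3, a union bound shows that a round is bad with probability at most

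$$(2B^2+2B+1)B^{-4}\le4B^{-2}.$$

A good round coincides with the round obtained by clipping every $m_n(v)$ to the interval $U(v)\pm2\sigma/\sqrt n$. The clipped bounds satisfy Assumption 1, and

$$U(v)+\frac{\sigma}{\sqrt n}\le\eta_n(v)\le U(v)+\frac{5\sigma}{\sqrt n},\qquad \mu(x)-\frac{5\sigma}{\sqrt n}\le\xi_n(x)\le\mu(x). \tag{6}$$

Take a partition attaining $\Gamma$. Each member $u$ has $\Delta(u)\ge\sigma/\sqrt\Gamma$. Put

$$t_0=\mu^*-\frac{\sigma}{2\sqrt\Gamma},\qquad c(x^*)=\lceil100\Gamma\rceil,\qquad c(u)=\lceil101h(u)\rceil.$$

For $w\subseteq u$, (6) and the monotonicity of $U$ give $\eta_{c(u)}(w)<\mu^*-\Delta(u)/2\le t_0$. Also $\xi_{c(x^*)}(x^*)\ge t_0$. We have a hereditary certificate of cost $O(\Gamma)$.

Consider a good round with $B\ge100\Gamma$. If Step 1 finishes, then $\hat x=x^*$ and $t_0\le t\le\mu^*$. If Step 2 also finishes, Theorem 2 gives $W=O(\Gamma)$, and (6) gives $\Delta(z)>\sigma/\sqrt{b(z)}$ for all $z\in\mathcal Q$. The left side of (5) is at least $\mu^*-\sigma/(2\sqrt{b(z)})$, and the right side is at most $U(z)+\sigma/(2\sqrt{b(z)})$. Hence SELECT stops. By Theorems 1 and 2, both steps finish in every good round with $B\ge B_0$, for some $B_0=O(\Gamma\log^2(\omega\Gamma))$.

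A round uses $O(B\log B+W\log(1/\delta))$ replications, where $W=0$ if it is abandoned. For $B\ge B_0$, round $2B$ is reached with probability at most $4B^{-2}$. The terms $B\log B$ therefore have expected sum $O(B_0\log B_0)$.

The expected sum of the values $W$ is $O(\Gamma)$. Rounds with $B<100\Gamma$ contribute at most $200\Gamma$. Bad rounds contribute at most $\sum_B4/B=4$ in expectation. At most one other round reaches Step 3, and it contributes $O(\Gamma)$. This proves (a).

(b) Assume $\mathbf E[T]<\infty$, and let $n(v)$ now count replications. We use Lemma 1 of Kaufmann *et al.* (2016) in the following form. If two instances have different optima, a $\delta$-correct algorithm satisfies $\sum_v\mathbf E[n(v)]\,\mathrm{KL}_v\ge\Lambda$. Here the expectation is under the first instance, and $\mathrm{KL}_v$ is the Kullback–Leibler divergence of its replication distribution at $v$ from that of the second.

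Fix $x\ne x^*$ and $\gamma>0$. Raise $U(v)$ to $\max\{U(v),\mu^*+\gamma\}$ for every $v\ni x$. This preserves monotonicity and makes $x$ the unique optimum. Applying the lemma and letting $\gamma\downarrow0$ gives

$$\sum_{v\ni x}y(v)\ge1,\qquad\text{where }y(v)=\frac{\mathbf E[n(v)]\max\{\Delta(v),0\}^2}{2\sigma^2\Lambda}. \tag{7}$$

Draw $\theta$ uniformly from $(0,1]$. On the path from the root to each $x\ne x^*$, select the first node at which the running sum of $y$ reaches $\theta$. Subregions containing $x^*$ have $y=0$, so the selected nodes partition $X\setminus\{x^*\}$. Node $v$ is selected with probability at most $y(v)$. Hence

$$\Gamma\le\sum_{v:\,\Delta(v)>0}y(v)\frac{\sigma^2}{\Delta(v)^2}\le\frac{\mathbf E[T]}{2\Lambda}.\qquad■$$

## 4. Evaluation

Our evaluation is analytical. We first measure the value of backtracking, and then the cost of not knowing the best partition.

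### 4.1. *Illustration: a binary tree with cheap and expensive bounds*

In this problem a cheap bound improves with depth, while an expensive bound is exact. The cheap bound is the better choice if it succeeds at a small depth. By the time a forward algorithm learns that it does not, the partition is too fine for the expensive bound to be economical.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold.*

*(a) There is a forward algorithm whose effort is $O(\omega^2H^2)$ on every instance.*

*(b) Let $D\ge2$ be even and $c=2^{D/2}$. For every randomized forward algorithm, there is an instance on the complete binary tree of depth $D$ with $H\le(D+2)c$ on which its expected effort is at least*

$$\frac{cH}{2(D+2)^3}\ \ge\ \frac{H^2}{2(D+2)^4}.$$

*In particular, no forward algorithm guarantees effort $o(H^2/\log^4H)$.*

**Proof.** (a) Replace Step 2 of BSB&B by raising the efforts of $\hat x$ and $R^k$ to $k$. Use a cheapest certificate and the three types in the proof of Theorem 1. From iteration $H$ onward, there is at most one iteration of type (a), and there are at most $H$ of type (b).

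From that iteration onward, any record set inside a member of $\mathcal P\setminus\{\{x^*\}\}$ receives a bound below $t$, which its descendants inherit. A record set of type (c) must therefore be a member of $\mathcal P$ or a leaf already present at iteration $H$, and each occurs once. There are $O(\omega H)$ iterations, each costing $O(\omega H)$.

(b) Write $d(v)$ for the depth of $v$. For $j\in\{1,\ldots,D\}$ and $x\in X$, define instance $(j,x)$ by giving $x$ the value $-j+1/2$ and every other solution the value $-D-1$. Let $\xi_n=\mu$ for $n\ge1$, and let

$$\eta_n(v)=\begin{cases}\max\{-d(v),\mu^*(v)\},&1\le n<c,\\ \mu^*(v),&n\ge c.\end{cases}$$

Assumptions 1 and 2 hold. One unit rules out any subregion of depth at least $j$ that does not contain $x$. Alternatively, $c$ units rule out each of the $D$ siblings along the path to $x$. Hence

$$H\le\min\{2^j+D,\ Dc+1\}. \tag{8}$$

Consider a reference run in which the algorithm receives the answers that these formulas give when every solution has value $-D-1$. These answers contain no certificate. In this run, let $S(x)$ be the first time at which either $\{x\}$ receives a unit or a subregion containing $x$ receives its $c$th unit. Let $v(x)$ be the subregion that receives this unit. If $S(x)=\infty$ with positive probability, the algorithm fails to stop on $(D,x)$, so we may assume that $S(x)$ is finite.

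Put $i=d(v(x))$ and $j=\min\{i+1,D\}$. We claim that the run on $(j,x)$ agrees with the reference run before time $S(x)$. Subregions not containing $x$ give the same answers in both. A subregion containing $x$ that is bounded before time $S(x)$ has fewer than $c$ units and is not a singleton.

If $i<D$, such a subregion also has depth at most $i$. Indeed, the algorithm is forward, so $v(x)$ is still a member of its partition at time $S(x)$. In either case the depth is at most $j-1$, and the answer is $-d(v)$ in both runs. This proves the claim, so the effort on $(j,x)$ is at least $S(x)$.

Now draw $x$ uniformly, independently of the algorithm. For some $i$, the event $E=\{d(v(x))=i\}$ has probability $a\ge1/(D+1)$. Put $g=2^i$ if $i<D$, and $g=c$ if $i=D$. By time $s$, at most $s/c$ subregions have received $c$ units and at most $s$ singletons have been touched. Since $2^D=c^2$, in both cases

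$$\Pr\{E,\ S(x)\le s\}\le\frac{s}{cg}.$$

For $j=\min\{i+1,D\}$, the expected effort on $(j,x)$, averaged over $x$, is therefore at least

$$\int_0^{acg}\Bigl(a-\frac{s}{cg}\Bigr)\,ds=\frac{a^2cg}{2}.$$

By (8), $H\le(D+2)g$ and $H\le(D+2)c$ on all these instances. One of them satisfies the stated bound. The last assertion follows because $D=2\log_2c$. ■

On every instance in this family, BSB&B is within a factor $O(D^2)$ of $H$. Every forward algorithm loses a factor exponential in $D$ on one of them.

### 4.2. *Backtracking vs. the current partition under normal noise*

Backtracking also matters for ordinary unbiased estimates, where it affects the coefficient of $\log(1/\delta)$. The construction uses the difference between the expected size and the survival probability of critical percolation on a tree; see Lyons (1992) for the general phenomenon.

**Theorem 5.** *Let $D\ge1$ and $0<\delta\le1/4$. There is a binary tree of depth $D+1$ with the following property. For every $\delta$-correct forward algorithm that simulates only members of its current partition, some normal instance has all gaps at most $\sigma$, $\Gamma\le D^2$, and*

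$$\mathbf E[T]\ge\tfrac27D\,\Gamma\Lambda\ge\tfrac27\Gamma^{3/2}\Lambda.$$

**Proof.** Let the children of $X$ be $\{x^*\}$ and $V$, where $V$ is the root of a complete binary tree of depth $D$. Measure depth from $V$. Color $V$ red, and color each child of a red node red independently with probability $1/2$. No other node is red. Set $U(X)=\mu^*=0$, $U=-\sigma/D$ on red nodes, and $U=-\sigma$ on the other subregions of $V$. Every coloring gives a normal instance.

If a solution $x\in V$ is red, so is its whole path from $V$. Averaging (7) over these colorings yields

$$\sum_{v:\,x\in v\subseteq V}\mathbf E[n(v)\mid x\text{ red}]\ge2D^2\Lambda. \tag{9}$$

The algorithm finishes simulating $v$ before it simulates any proper subregion of $v$. Given that $v$ is red, $n(v)$ is therefore independent of the colors below $v$. Thus

$$\mathbf E[n(v)\mid x\text{ red}]=\mathbf E[n(v)\mid v\text{ red}]\le2^{d(v)}\mathbf E[n(v)].$$

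A fraction $2^{-d(v)}$ of the solutions of $V$ lie in $v$. Averaging (9) over $x$ shows that the mean of $T$, over both the coloring and the run, is at least $2D^2\Lambda$.

We next bound the mean of $\Gamma$. The partition $\{V\}$ gives $\Gamma\le D^2$. Let $q_i$ be the probability that there is a red node at depth $i$. Then $q_0=1$ and $q_{i+1}=q_i-q_i^2/4$. It follows that $1/q_{i+1}\ge1/q_i+1/4$, so $q_D\le4/D$.

If no singleton is red, the maximal subregions of $V$ that are not red partition $V$. Each has $h=1$, and their number is one more than the number of red nodes. The expected number of red nodes is $D+1$. Hence

$$\mathbf E[\Gamma]\le D^2q_D+D+2\le7D.$$

Comparing the two means gives a coloring with the required property. ■

### 4.3. *The cost of not knowing the partition*

**Theorem 6.** *For every $k\ge1$ and every randomized branch-and-bound algorithm, there is a binary instance satisfying Assumptions 1 and 2, with $H\le2^k+1$, on which the expected effort is at least*

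$$\frac{(k+2)H}{34}\ge\frac{H\log_2H}{34}.$$

*This holds even if the algorithm is told $x^*$ and $\mu^*$.*

**Proof.** Let the children of $X$ be $\{x^*\}$ and $V$, where $V$ is the root of a complete binary tree of height $k$. Give $x^*$ the value 0 and all other solutions the value $-1$. Let $\xi_n=\mu$ for $n\ge1$. Put

$$p_j=\frac2{j+2},\qquad c_j=\sum_{i=0}^j\lceil2^ip_i\rceil,\qquad c_{-1}=0.$$

The terms $2^ip_i$ are at least 1 and grow by a factor of at least $4/3$, so $c_j\le8\cdot2^jp_j$.

Independently make each subregion of $V$ of height $j$ *special* with probability $p_j$. All singletons in $V$ are special. For $n\ge1$, let $\eta_n(v)=-1$ if $v$ is contained in a special subregion of some height $j$ with $c_j\le n$. Otherwise let $\eta_n(v)=0$. Both assumptions hold, and $H\le2^k+1$.

Say that a subregion $u\subseteq V$ of height $j$ is *examined* if some $v\subseteq u$ receives $c_j$ units. Until then, no answer depends on whether $u$ is special. The events that $u$ is examined and that $u$ is special are therefore independent.

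Let $M_j$ count the examined subregions of height $j$. At termination the examined special subregions cover $V$, so

$$2^k\le\sum_j2^jp_j\,\mathbf E[M_j].$$

Subregions of equal height are disjoint, so at least $M_j$ nodes receive $c_j$ or more units. The effort is at least $\sum_j(c_j-c_{j-1})M_j$, whose mean is at least $2^k$.

The maximal special subregions, together with $\{x^*\}$, give a certificate at level 0. A node of height $j$ has no special proper ancestor with probability

$$\prod_{i=j+1}^k\frac i{i+2}=\frac{(j+1)(j+2)}{(k+1)(k+2)}.$$

Therefore

$$\mathbf E[H]\le1+\sum_{j=0}^k2^{k-j}p_jc_j\frac{(j+1)(j+2)}{(k+1)(k+2)}\le1+\frac{32\cdot2^k}{k+2}\le\frac{34\cdot2^k}{k+2}.$$

Comparing the two means completes the proof. ■

Without Assumption 2, the dependence on depth in Remark 1 is necessary. Keep the same objective values, but replace the tree below $V$ by a chain $V=v_1\supset\cdots\supset v_D$, in which each step splits off a singleton and $v_D$ is a singleton. One unit rules out each singleton that is split off. One uniformly chosen $v_i$ is ruled out by $D$ units, and all other upper bounds equal 0. Then $H\le2D$. Finding $v_i$ takes at least $D(D+1)/2$ units on average.

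## 5. Conclusions

For valid monotone bounds, the balance between bounding and partitioning does not need to be tuned. BSB&B comes within a squared logarithm of the best balance for each instance. Retaining the partition is not sufficient for this, since an algorithm that never returns to a partitioned subregion may pay nearly the square of the necessary effort. With unbiased replications, backtracking attains the minimum-cut rate of Theorem 3, with a remainder that has no separate dependence on the size of the feasible region.

The results take the partitioning scheme as given; Lu *et al.* (2021) study how to choose it for ESB&B. They also require valid bounds. The best sampled value used by ESB&B is not an upper bound, so our effort guarantees do not apply to that estimate by itself. In our model a child inherits the bounds of its ancestors but not their unfinished bounding work, and warm starts would require a different benchmark.

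Two quantitative questions remain. When the optimal value is unknown, the best overhead lies between $\log H$ and $\log^2H$. We also do not know the best power of the logarithm in the remainder of Theorem 3.

## References

Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021) Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *Advances in Neural Information Processing Systems*, **34**.

Bartlett, P.L., Gabillon, V. and Valko, M. (2019) A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption, in *Proceedings of Algorithmic Learning Theory*.

Bubeck, S., Munos, R., Stoltz, G. and Szepesvári, C. (2011) X-armed bandits. *Journal of Machine Learning Research*, **12**, 1655–1695.

Dechter, R. and Pearl, J. (1985) Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM*, **32**(3), 505–536.

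Degenne, R., Koolen, W.M. and Ménard, P. (2019) Non-asymptotic pure exploration by solving games. *Advances in Neural Information Processing Systems*, **32**.

Dimitrakakis, C. (2009) Complexity of stochastic branch and bound methods for belief tree search in Bayesian reinforcement learning. arXiv:0912.5029.

Frederickson, G.N. (1985) Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, **14**(4), 781–798.

Jordan, C. (1869) Sur les assemblages de lignes. *Journal für die reine und angewandte Mathematik*, **70**, 185–190.

Kalyanakrishnan, S., Tewari, A., Auer, P. and Stone, P. (2012) PAC subset selection in stochastic multi-armed bandits, in *Proceedings of the International Conference on Machine Learning*.

Karnin, Z. (2016) Verification based solution for structured MAB problems. *Advances in Neural Information Processing Systems*, **29**.

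Kaufmann, E., Cappé, O. and Garivier, A. (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, **17**(1), 1–42.

Lu, J., Zhou, T. and Osorio, C. (2021) Adaptive partitioning strategy for high-dimensional discrete simulation-based optimization problems. arXiv:2104.14119.

Luby, M., Sinclair, A. and Zuckerman, D. (1993) Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, **47**(4), 173–180.

Lyons, R. (1992) Random walks, capacity and percolation on trees. *Annals of Probability*, **20**(4), 2043–2088.

Nemirovski, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, NY.

Norkin, V.I., Ermoliev, Y.M. and Ruszczynski, A. (1998) On optimal allocation of indivisibles under uncertainty. *Operations Research*, **46**(3), 381–395.

Norkin, V.I., Pflug, G.C. and Ruszczynski, A. (1998) A branch and bound method for stochastic global optimization. *Mathematical Programming*, **83**, 425–450.

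Shi, L. and Olafsson, S. (2000) Nested partitions method for global optimization. *Operations Research*, **48**(3), 390–407.

Valko, M., Carpentier, A. and Munos, R. (2013) Stochastic simultaneous optimistic optimization, in *Proceedings of the International Conference on Machine Learning*.

Xu, W.L. and Nelson, B.L. (2013) Empirical stochastic branch-and-bound for optimization via simulation. *IIE Transactions*, **45**(7), 685–698.

Zhao, R. (2026) The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.
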